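\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\bX}{\bar{X}}

\begin{document}

\title{A Sharp Sample Size Threshold for Estimating the Fast Scale of Small Noise Multiscale Diffusions}
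\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stochastic differential equation with noise of intensity $\epsilon$ and coefficients that oscillate with an unknown period $\delta=O(\epsilon)$. One trajectory is observed at $n$ random times. We prove that the fast scale becomes visible exactly at $n\HH=\log(1/\delta)$, where $\HH$ is the mean relative entropy of the invariant measure of the fast motion. Below this threshold, the data are asymptotically indistinguishable from those of the homogenized diffusion. Above it, an estimator that does not use the coefficients, the noise level or the regime recovers $\delta$ with error $O(\delta^{2})$, and it recovers the microscopic invariant density along the whole trajectory. In parametric models we prove a central limit theorem at the optimal rate $\delta^{2}/\sqrt{n}$. Under the learning with errors assumption, we show that no computation of size polynomial in $\log(1/\delta)$ can detect the fast scale. The results are applied to the first order Langevin equation with an unknown rough potential.
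\end{abstract}

\maketitle

\section{Introduction}

Trajectories of physical systems, such as a molecule in a rough energy landscape \cite{Zwanzig}, are often recorded far more slowly than the fastest motion in the system. The usual practice is then to fit a homogenized equation and to regard the small scales as lost. The purpose of this paper is to determine when they really are lost. Fix $T>0$ and let $X$ solve the $d$-dimensional equation
\begin{equation}\label{E:SDE}
dX_{t}=\left[\frac{\epsilon}{\delta}\,b\Big(X_{t},\frac{X_{t}}{\delta}\Big)+c\Big(X_{t},\frac{X_{t}}{\delta}\Big)\right]dt+\sqrt{\epsilon}\,\sigma\Big(X_{t},\frac{X_{t}}{\delta}\Big)dW_{t},\qquad X_{0}=x_{0},
\end{equation}
on $[0,T]$. The coefficients have period one in their second argument, and $\epsilon,\delta\downarrow0$. We assume that
\begin{equation*}
\rho\doteq\frac{\delta}{\epsilon}\longrightarrow\rho_{0},\qquad
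\begin{cases}\rho_{0}=0&\text{Regime 1,}\\ \rho_{0}\in(0,\infty)&\text{Regime 2.}\end{cases}
\end{equation*}
Regime 3, in which $\rho_{0}=\infty$, is not treated here.

Spiliopoulos and Chronopoulou \cite{SC} single out two statistical problems for (\ref{E:SDE}):
\begin{enumerate}
\item estimation of the scales $\delta$ and $\epsilon$;
\item estimation of a parameter in the drift.
\end{enumerate}
They study the second problem, for a continuously observed path and known scales, and leave the first one open. Most of the literature also concerns the second problem, or its analogue for the homogenized coefficients. See \cite{PS,PPS} for subsampling, \cite{AGPSZ} for filtering, and \cite{GS1,GS2} for small noise models with continuous and discrete data. On the first problem, \cite{Pap} uses $p$-variations for a particular equation, and \cite{LSTW} selects a subsampling rate from the data. The closest work that we know is \cite[Remark 2.4]{BHKZ}, which proposes, as a heuristic, to read the period from the Fourier transform of an invariant density estimated from a long continuous record.

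We study the first problem for sparse data. The process is observed at $n$ random times, with $n$ smaller than every power of $1/\delta$. Between two observations it crosses a very large number of cells, so no part of the fast motion is resolved. Let $\bX$ be the deterministic limit of $X$, let $\bar m(x,\cdot)$ be the limiting invariant density of the fast motion on the torus $\Y=\R^{d}/\Z^{d}$, and set
\begin{equation}\label{E:H}
\HH=\frac1T\int_{0}^{T}\int_{\Y}\bar m(\bX_{t},y)\log\bar m(\bX_{t},y)\,dy\,dt .
\end{equation}
Our main result, Theorem \ref{T:Main}, shows that there is an all-or-nothing transition at
\[
n=\frac{\log(1/\delta)}{\HH}.
\]
With fewer observations, the law of the data, averaged over a small uncertainty in the scales, merges in total variation with that of the homogenized diffusion. No estimator of $\delta$ then has relative error $o(n^{-1/2})$, even if the coefficients are known. With more observations, $\delta$ can be estimated with relative error $O(\delta)$, even if the coefficients are unknown. The oscillating profile $\bar m(x,x/\delta)$ is then recovered uniformly along the trajectory, although only logarithmically many of the cells that it crosses need contain an observation.

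The reason is as follows. Modulo $\delta$, the observations behave like independent draws from the invariant densities, so each carries on average $\HH$ nats of evidence for the true period. The number of distinguishable candidate periods is about $1/\delta$. Two estimates turn this count into a proof. The first is a local limit theorem in total variation for (\ref{E:SDE}), with a polynomial rate that is uniform in the noise level; for purely periodic coefficients, heat kernel asymptotics of this kind are known, see for example \cite{HKN}. The second is a decorrelation estimate for pairs of candidate periods. It is needed because the noise alone separates only about $\sqrt{\epsilon}/\delta$ candidates, and the remaining ones are separated by the macroscopic motion. The distinction is real: with exactly equal spacing of the observations, the threshold can drop to $\log(\sqrt{\epsilon}/\delta)/\HH$.

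Several ideas come from other fields. Searching for an unknown unit in a list of measurements is Kendall's quantum hunting problem \cite{Kendall}. Frequency estimation for signals in noise, including threshold effects, is treated in \cite{IH}, and the case of an unknown periodic shape in \cite{HRR}. Our lower bound uses the truncated second moment method, as in channel resolvability \cite{HV} and in the all-or-nothing theorem of \cite{RXZ}. The link between hidden periods and lattice problems is due to Regev \cite{Regev04}.

Section \ref{S:Prelim} contains the assumptions and the local limit theorem. In Section \ref{S:MLE} we define the estimator and state the main theorem, which is proved in Section \ref{S:Limit}. Section \ref{S:CLT} gives the central limit theorem, Section \ref{S:Equi} treats equally spaced observations, and Section \ref{S:LWE} proves the computational lower bound. In Section \ref{S:Langevin} we show that, for the Langevin equation with an unknown rough potential, the same threshold governs the estimation of $\epsilon$ and of the drift parameter. The analytic estimates are proved in the Appendix.

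\section{Preliminaries, notation and assumptions}\label{S:Prelim}

We write $\alpha=\sigma\sigma^{T}$, $M:N=\sum_{i,j}M_{ij}N_{ij}$ and $\ee(u)=e^{2\pi iu}$. The symbol $\|\cdot\|$ denotes the total variation norm of a measure, or the $L^{1}$ norm of a density. Limits are taken along an arbitrary sequence $\epsilon\downarrow0$, and ``whp'' means with probability tending to one. Constants $C,c_{0}>0$ may change from line to line and do not depend on $\epsilon,\delta,n$.

The generator of the fast motion is
\[
\LL_{x,\rho}=(b+\rho c)(x,y)\cdot\nabla_{y}+\tfrac12\alpha(x,y):\nabla_{y}\nabla_{y}.
\]
We denote its invariant probability density on $\Y$ by $m_{\rho}(x,\cdot)$, and abbreviate $m=m_{\rho}$ and $\bar m=m_{\rho_{0}}$.

\begin{condition}\label{C:Coeff}
The functions $b,c,\sigma$ are smooth on $\R^{d}\times\Y$ and bounded together with all their derivatives. The matrix $\alpha$ is uniformly positive definite. In Regime 1, $\int_{\Y}b(x,y)m_{0}(x,y)dy=0$ for all $x$.
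\end{condition}

We use the following standard consequences of Doeblin's condition and elliptic regularity; see \cite[Chapter 3]{BLP}. They hold uniformly in $x$ and in $\rho$ near $\rho_{0}$. The fast motion on $\Y$ converges to equilibrium exponentially fast in total variation. The density $m_{\rho}$ is bounded away from zero, and it is smooth in $(\rho,x,y)$ with bounded derivatives. If $F$ has the same regularity and $\int_{\Y}Fm_{\rho}\,dy=0$, then the centered solution of $\LL_{x,\rho}\Phi=F$ has this regularity too.

\begin{definition}
Let $v_{\rho}(x)=\rho^{-1}\int_{\Y}(b+\rho c)m_{\rho}\,dy$, and let $\chi$ be the centered solution of $\LL_{x,\rho}\chi=\rho v_{\rho}-(b+\rho c)$. Set
\[
\LL'=(b+\rho c)\cdot\nabla_{x}+\alpha:\nabla_{x}\nabla_{y},\qquad \Sigma=(I+\nabla_{y}\chi)\,\alpha\,(I+\nabla_{y}\chi)^{T},
\]
and $r_{\rho}=\int_{\Y}(\LL'\chi)m_{\rho}\,dy$, $A_{\rho}=\int_{\Y}\Sigma\, m_{\rho}\,dy$. The homogenized diffusion is the solution of
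\begin{equation}\label{E:Hom}
d\tX_{t}=(v_{\rho}+\epsilon r_{\rho})(\tX_{t})\,dt+\sqrt{\epsilon}\,A_{\rho}^{1/2}(\tX_{t})\,dW_{t},\qquad\tX_{0}=x_{0}.
\end{equation}
\end{definition}

In Regime 1, the centering assumption makes $v_{\rho}$ smooth at $\rho=0$. The matrix $A_{\rho}$ is uniformly positive definite, because $\int_{\Y}|\zeta+\nabla_{y}(\zeta\cdot\chi)|^{2}dy\geq|\zeta|^{2}$. Let $\bX$ solve $\dot{\bX}=v_{\rho_{0}}(\bX)$, $\bX_{0}=x_{0}$. Both $X$ and $\tX$ converge to $\bX$ in probability, uniformly on $[0,T]$. For $X$ this is the law of large numbers of \cite[Section 2]{SC}, and for $\tX$ it follows from Gronwall's inequality.

Let $p_{t}$ and $\tilde p_{t}$ be the transition densities of (\ref{E:SDE}) and (\ref{E:Hom}), and let $\tilde P_{t}$ be the semigroup of (\ref{E:Hom}). The next two results are proved in the Appendix.

\begin{theorem}\label{T:LLT}
Under Condition \ref{C:Coeff}, for all $x\in\R^{d}$ and $t\in[\delta^{1/2},T]$,
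\[
\int_{\R^{d}}\Big|p_{t}(x,z)-\tilde p_{t}(x,z)\,m\Big(z,\frac z\delta\Big)\Big|\,dz\leq C\delta^{1/11}.
\]
\end{theorem}

\begin{lemma}\label{L:Hom}
Under Condition \ref{C:Coeff}, the following hold for $0<t\leq T$.
\begin{enumerate}
\item $\|\tilde P_{t}f\|_{C^{k}}\leq C\min\{\|f\|_{C^{k}},(\epsilon t)^{-k/2}\|f\|_{\infty}\}$ for $k\leq4$.
\item $\|\tilde p_{t}(x+h,\cdot+h')-\tilde p_{t}(x,\cdot)\|\leq C(|h|+|h'|)/\sqrt{\epsilon t}$.
\item Replacing $(\epsilon,\rho)$ by $(\epsilon',\rho')$ moves $\tilde p_{t}(x,\cdot)$ by at most $C(|\log(\epsilon'/\epsilon)|+|\rho'-\rho|/\sqrt{\epsilon})$ in Hellinger distance.
\end{enumerate}
\end{lemma}

The data are the pairs $(t_{k},x_{k})$, $1\leq k\leq n$, with $x_{k}=X_{t_{k}}$.

\begin{condition}\label{C:Design}
We have $n\to\infty$ and $\log n=o(\log(1/\delta))$. The times $t_{1},\dots,t_{n}$ are independent of each other and of $W$, and the average of their laws is the uniform law on $[0,T]$.
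\end{condition}

This covers independent uniform times, and also the design with one uniform time in each of $n$ equal subintervals. We write $\PP_{\epsilon,\delta}$ for the law of the data, and $\tilde\PP_{\epsilon,\rho}$ for their law when $X$ is replaced by $\tX$.

\begin{condition}\label{C:Move}
For every nonzero $j\in\Z^{d}$, the set $\{t\leq T:j\cdot\dot{\bX}_{t}=0\}$ has Lebesgue measure zero.
\end{condition}

In dimension one this only says that $x_{0}$ is not a rest point. In general it says that $\bX$ does not travel along a lattice hyperplane.

\begin{condition}\label{C:Period}
There is no integer $q\geq2$ such that $\bar m(\bX_{t},\cdot)$ has period $1/q$ in every coordinate direction for all $t\leq T$.
\end{condition}

This condition identifies $\delta$ as the least period. It excludes $\bar m(\bX_{t},\cdot)\equiv1$, so it implies $\HH>0$.

\section{Penalized maximum likelihood estimation}\label{S:MLE}

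It is convenient to work with the frequency $\omega=1/\delta$. Let $\G$ be the set of $B$-Lipschitz functions $g:\R^{d}\times\Y\to[1/B,B]$ with $\int_{\Y}g(x,y)dy=1$ for all $x$. The estimator uses two pieces of prior information. The first is a constant $B$ so large that $m_{\rho}\in\G$ for $\rho$ near $\rho_{0}$. The second is a number $\nu_{*}\in[\delta^{-2/3},\delta^{-1}]$, which amounts to knowing $\log\delta$ within a factor $3/2$. Define
\begin{equation*}
Z(\nu,g)=\frac1n\left[\sum_{k=1}^{n}\log g(x_{k},\nu x_{k})-\log\nu\right],\qquad Z^{*}=\max_{\nu_{*}\leq\nu\leq\nu_{*}^{3/2},\ g\in\G}Z(\nu,g),\qquad\tau=\frac1{\log n}.
\end{equation*}
A function of period $\delta$ also has period $2\delta$, so the maximizer may be a subharmonic of $\omega$. We therefore let $\hat\omega$ be the \emph{largest} frequency in the search range for which $Z(\hat\omega,\hat g)\geq Z^{*}-\tau$ for some $\hat g\in\G$, and we put $\hat\delta=1/\hat\omega$.

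For the lower bound we vary the two scales together, which keeps $\rho$ and the macroscopic motion fixed. For $\eta>0$ let
\begin{equation*}
\MM_{\eta}=\frac1\eta\int_{1}^{1+\eta}\PP_{\epsilon/s,\delta/s}\,ds .
\end{equation*}

\begin{theorem}\label{T:Main}
Assume Conditions \ref{C:Coeff} and \ref{C:Design}--\ref{C:Period}, in Regime 1 or 2.
\begin{enumerate}
\item Suppose that $\limsup n\HH/\log(1/\delta)<1$. Then
\begin{equation}\label{E:Nothing}
\|\MM_{\eta}-\tilde\PP_{\epsilon,\rho}\|\to0\qquad\text{whenever }n^{-2}\leq\eta=o(n^{-1/2}).
\end{equation}
Moreover, for every estimator $\delta^{\sharp}$, which may depend on $b,c,\sigma,\rho$, and every $\kappa_{n}=o(n^{-1/2})$,
\begin{equation}\label{E:NoEst}
\inf_{1\leq s\leq2}\PP_{\epsilon/s,\delta/s}\big[|\delta^{\sharp}-\delta/s|\leq\kappa_{n}\delta\big]\to0 .
\end{equation}
\item Suppose that $\liminf n\HH/\log(1/\delta)>1$. Then $\PP_{\epsilon,\delta}[Z^{*}>\tau]\to1$ and $\tilde\PP_{\epsilon,\rho}[Z^{*}>\tau]\to0$. Under $\PP_{\epsilon,\delta}$,
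\begin{equation}\label{E:All}
\hat\delta-\delta=O_{p}(\delta^{2}),\qquad\sup_{t\leq T,\ y\in\Y}\big|\hat g\big(\bX_{t},y+(\hat\omega-\omega)\bX_{t}\big)-\bar m(\bX_{t},y)\big|=o_{p}(1).
\end{equation}
In particular, $\sup_{t\leq T}|\hat g(X_{t},X_{t}/\hat\delta)-m(X_{t},X_{t}/\delta)|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
With unknown coefficients, $\delta$ is only defined up to $O(\delta^{2})$. Indeed, (\ref{E:SDE}) does not change if we replace $1/\delta$ by $1/\delta+h$, the function $c$ by $c-\epsilon hb$, and the argument $y$ of all coefficients by $y-hx$.
\end{remark}

\section{Limiting Likelihood}\label{S:Limit}

We first approximate the experiment by one with an explicit likelihood. We then study this likelihood on each side of the threshold.

\subsection{The tilted model}

Fix a Schwartz probability density $\varphi$ on $\R^{d}$ whose Fourier transform $\hat\varphi(\zeta)=\int\ee(\zeta\cdot x)\varphi(x)dx$ vanishes for $|\zeta|\geq1$. Write $\varphi_{w}=w^{-d}\varphi(\cdot/w)$ and put
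\[
w=\sqrt{\epsilon}\,n^{-4},\qquad\text{so that}\qquad1/w\leq\delta^{-1/2-o(1)}.
\]
Under the measure $\QQ$, let $\tX$, the times $t_{k}$, and vectors $\xi_{k}$ with density $\varphi$ be independent. Set $z_{k}=\tX_{t_{k}}$ and $x_{k}=z_{k}+w\xi_{k}$.

If $\nu\geq1/w$, then $\nu x_{k}$ is exactly uniform on $\Y$ given $\tX$ and $t_{k}$, since all its nonzero Fourier coefficients vanish. Hence, for $g\in\G$, the variable
\[
L(\nu,g)=\prod_{k=1}^{n}g(z_{k},\nu x_{k})
\]
has mean one given $\tX$ and the times. Define $d\QQ_{\nu}=L(\nu,m)\,d\QQ$. Under $\QQ_{\nu}$, the path $\tX$ and the times keep their law. Given them, the points $\nu x_{k}\in\Y$ are independent with densities $m(z_{k},\cdot)$. Chebyshev's inequality, applied conditionally on $\tX$, gives
\begin{equation}\label{E:LLN}
n^{-1}\log L(\nu,m)\to\HH\quad\text{in $\QQ_{\nu}$ probability, uniformly in }\nu\geq1/w.
\end{equation}

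\begin{lemma}\label{L:Tilt}
Assume Conditions \ref{C:Coeff} and \ref{C:Design}. Under $\QQ$, the law of $(t_{k},x_{k})_{k\leq n}$ is within $o(1)$ of $\tilde\PP_{\epsilon,\rho}$ in total variation. Under $\QQ_{s\omega}$, it is within $o(1)$ of $\PP_{\epsilon/s,\delta/s}$, uniformly in $|s-1|\leq2n^{-2}$.
\end{lemma}

\begin{proof}
By a union bound, the points $0,t_{1},\dots,t_{n}$ are at least $n^{-3}$ apart with probability $1-O(1/n)$. Condition on such times, put them in increasing order, and call the gaps $\Delta_{k}$. Under $\QQ_{s\omega}$, the pairs $(x_{k},\xi_{k})$ form a Markov chain started at $(x_{0},0)$, with transition density
\[
(x,\xi)\mapsto\tilde p_{\Delta_{k}}(x_{k-1}-w\xi_{k-1},x-w\xi)\,m(x-w\xi,s\omega x)\,\varphi(\xi).
\]
Let $p^{s}$ be the transition density of (\ref{E:SDE}) with scales $(\epsilon/s,\delta/s)$. By Lemma \ref{L:Hom}(2), Lemma \ref{L:Hom}(3) and Theorem \ref{T:LLT}, the last display differs in $L^{1}$ from $p^{s}_{\Delta_{k}}(x_{k-1},x)\varphi(\xi)$ by at most
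\[
C\big[(1+|\xi_{k-1}|)\,n^{-5/2}+n^{-2}+\delta^{1/11}\big].
\]
Sum these errors along the second chain, in which the $\xi_{k}$ have density $\varphi$. The total is $o(1)$. The claim for $\QQ$ follows in the same way from Lemma \ref{L:Hom}(2) alone.
\end{proof}

For a function $F(z,x)$ we write
\[
\langle F\rangle=\frac1T\int_{0}^{T}\int_{\R^{d}}F(\tX_{t},x)\,\varphi_{w}(x-\tX_{t})\,dx\,dt .
\]
If $F\geq0$, then Condition \ref{C:Design} and the inequality of arithmetic and geometric means give
\begin{equation}\label{E:AMGM}
\E_{\QQ}\Big[\prod_{k}F(z_{k},x_{k})\,\Big|\,\tX\Big]\leq\langle F\rangle^{n}.
\end{equation}

\begin{definition}
Two frequencies $\nu,\nu'$ are separated if $|\nu j+\nu'l|\geq1/w$ for all $j,l\in\Z^{d}$ with $|j|,|l|\leq n$ and $(j,l)\neq(0,0)$. They are $K$-resonant if $|q\nu-p\nu'|\leq K$ for some integers $1\leq p,q\leq K$.
\end{definition}

Since $m$ is smooth, truncating its Fourier series at order $n$ shows that
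\begin{equation}\label{E:Sep}
\langle m(z,\nu x)\,m(z,\nu'x)\rangle=1+O(n^{-2})\qquad\text{if $\nu,\nu'$ are separated.}
\end{equation}
This is the decorrelation due to the noise. The next lemma, proved in the Appendix, adds the decorrelation due to the motion of $\bX$.

\begin{lemma}\label{L:Decor}
Assume Conditions \ref{C:Coeff}, \ref{C:Design} and \ref{C:Move}, and let $K=K(\epsilon)\to\infty$. Then
\[
\sup\big|\langle g(z,\nu x)\,m(z,\nu'x)\rangle-1\big|\to0\quad\text{in probability,}
\]
where the supremum is over all $g\in\G$ and all $\nu,\nu'\geq\delta^{-2/3}$ that are not $K$-resonant.
\end{lemma}

\subsection{The likelihood below the threshold}\label{SS:Below}

\begin{proof}[Proof of Theorem \ref{T:Main}(1)]
Note that $n=O(\log(1/\delta))$. Fix $\kappa>0$ such that $e^{n(\HH+\kappa)}\leq\delta^{-1+\kappa}$ for small $\epsilon$.

We start with a window $\eta\in[n^{-2}/2,2n^{-2}]$. Let $\mathcal{J}=[\omega,(1+\eta)\omega]$ and
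\[
L'_{\nu}=L(\nu,m)\,\mathbf 1\{L(\nu,m)\leq e^{n(\HH+\kappa)}\}.
\]
Let $\bar L$ and $\bar L'$ be the averages of $L(\nu,m)$ and $L'_{\nu}$ over $\nu\in\mathcal{J}$. By (\ref{E:LLN}), $\E_{\QQ}(\bar L-\bar L')\to0$. In particular, $\E_{\QQ}[\bar L'\mid\tX]\to1$ in probability.

The conditional second moment of $\bar L'$ is the average of $\E_{\QQ}[L'_{\nu}L'_{\nu'}\mid\tX]$ over $(\nu,\nu')\in\mathcal{J}^{2}$. We split the pairs into three classes.

\emph{Separated pairs.} By (\ref{E:AMGM}) and (\ref{E:Sep}), these contribute at most $(1+Cn^{-2})^{n}=1+o(1)$.

\emph{Pairs that are neither separated nor $n$-resonant.} Fix $(j,l)\neq(0,0)$. Looking at one nonzero coordinate, we see that $|\nu j+\nu'l|<1/w$ holds for a fraction at most $2/(w|\mathcal{J}|)$ of all pairs. So the fraction of pairs that are not separated is at most
\begin{equation}\label{E:Frac}
Cn^{2d+6}\,\delta/\sqrt{\epsilon}\leq\delta^{1/2-o(1)}.
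\end{equation}
By (\ref{E:AMGM}) and Lemma \ref{L:Decor}, we have $\E_{\QQ}[L'_{\nu}L'_{\nu'}\mid\tX]\leq(1+o_{p}(1))^{n}=\delta^{-o_{p}(1)}$ uniformly over this class. Its contribution is therefore $o_{p}(1)$.

\emph{The remaining pairs.} These are $n$-resonant, so their fraction is at most $2n^{3}/|\mathcal{J}|=\delta^{1-o(1)}$. The truncation gives $\E_{\QQ}[L'_{\nu}L'_{\nu'}\mid\tX]\leq\delta^{-1+\kappa}$. Their contribution is $o(1)$.

It follows that $\E_{\QQ}[(\bar L'-1)^{2}\mid\tX]\to0$ in probability. Then $\E_{\QQ}[|\bar L-1|\mid\tX]\to0$ in probability as well, and this variable is bounded by $2$. Thus $\E_{\QQ}|\bar L-1|\to0$, and Lemma \ref{L:Tilt} gives (\ref{E:Nothing}) for such $\eta$.

For general $\eta$, divide $[1,1+\eta]$ into equal intervals of length between $n^{-2}$ and $2n^{-2}$. The argument above applies to any sequence of these intervals. So, uniformly over the intervals, the mixture over the one starting at $s_{0}$ is within $o(1)$ of $\tilde\PP_{\epsilon/s_{0},\rho}$. By Lemma \ref{L:Hom}(3) and the Markov property, the Hellinger affinity between this law and $\tilde\PP_{\epsilon,\rho}$ is at least $(1-C\eta^{2})^{n}\to1$. Hence each of these mixtures is within $o(1)$ of $\tilde\PP_{\epsilon,\rho}$, which proves (\ref{E:Nothing}).

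Finally, choose $\eta=o(n^{-1/2})$ with $\kappa_{n}+n^{-2}=o(\eta)$. The event in (\ref{E:NoEst}) forces $\delta/\delta^{\sharp}$ to lie within $C\kappa_{n}$ of the small interval containing $s$. Replace the mixture over each small interval by $\tilde\PP_{\epsilon,\rho}$. The probability of the event, averaged over $s\in[1,1+\eta]$, is then seen to be at most $C(\kappa_{n}+n^{-2})/\eta+o(1)$. This proves (\ref{E:NoEst}).
\end{proof}

\subsection{The likelihood above the threshold}\label{SS:Above}

\begin{proof}[Proof of Theorem \ref{T:Main}(2)]
By Lemma \ref{L:Tilt} we may work under $\QQ$ and $\QQ_{\omega}$. We consider all frequencies $\nu\geq\delta^{-2/3}$. Those above $B^{n}$ have $Z(\nu,g)<0$ and will play no role.

We first discretize. Fix a ball containing the unit neighborhood of the path $\bX$. Whp it contains the path $\tX$ and all the $x_{k}$, and $\max_{k}|x_{k}-z_{k}|\leq1/n$. Let $\kappa\in[\tau/4,1]$. Over this ball, $\G$ has a uniform $c_{0}\kappa$-net with at most $\exp(C\kappa^{-2d})$ elements \cite[Theorem 2.7.1]{VW}. Any set $\mathcal{S}$ of frequencies contains a $c_{0}\kappa$-net with at most $C/\kappa$ points in each unit interval. If $c_{0}$ is small, then whp every $(\nu,g)\in\mathcal{S}\times\G$ has a neighbor $(\nu',g')$ in the product net with
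\begin{equation}\label{E:Net}
\big|Z(\nu,g)-n^{-1}\log\big(L(\nu',g')/\nu'\big)\big|\leq\kappa .
\end{equation}
The sum of $1/\nu'$ over the points of the product net with $\nu'\leq B^{n}+1$ is at most $n\exp(C\kappa^{-2d})$.

\emph{Step 1: the test.} By Markov's inequality, $\QQ[L(\nu,g)/\nu\geq e^{n\tau/2}]\leq\nu^{-1}e^{-n\tau/2}$. Summing over the net with $\kappa=\tau/2$ gives $\QQ[Z^{*}>\tau]\to0$. Under $\QQ_{\omega}$, (\ref{E:LLN}) gives
\[
Z(\omega,m)=\HH-n^{-1}\log\omega+o_{p}(1)\geq4\kappa_{0}\quad\text{whp}
\]
for some fixed $\kappa_{0}\in(0,1)$. This proves the claims about the test. From now on we work under $\QQ_{\omega}$ and study the set
\[
\mathcal{N}=\{(\nu,g):\ \nu\geq\delta^{-2/3},\ g\in\G,\ Z(\nu,g)\geq Z(\omega,m)-\tau\},
\]
which contains $(\hat\omega,\hat g)$.

\emph{Step 2: nonresonant frequencies.} Let $K\to\infty$ with $K\leq n$, and let $\mathcal{S}$ be the set of frequencies that are not $K$-resonant with $\omega$. By (\ref{E:AMGM}) and Lemma \ref{L:Decor}, whp the path $\tX$ is such that
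\[
\E_{\QQ_{\omega}}[L(\nu,g)\mid\tX]\leq\langle g(z,\nu x)m(z,\omega x)\rangle^{n}\leq e^{n\kappa_{0}}\qquad\text{for all }(\nu,g)\in\mathcal{S}\times\G .
\]
For such a path, the event $L(\nu,g)/\nu\geq e^{2n\kappa_{0}}$ has conditional probability at most $\nu^{-1}e^{-n\kappa_{0}}$. Summing over the net with $\kappa=\kappa_{0}$, we find that whp $Z\leq3\kappa_{0}$ on $\mathcal{S}\times\G$. Thus whp every frequency occurring in $\mathcal{N}$ is $K$-resonant with $\omega$.

\emph{Step 3: resonant frequencies.} Now let $\mathcal{S}$ be the set of frequencies that are $n$-resonant with $\omega$. It is covered by $n^{2}$ intervals of length at most $2n$, and $|\log(\nu/\omega)|\leq\log(2n)$ on it. Put
\[
\mathcal{D}(\nu,g)=\Big\langle\big(\sqrt{g(z,\nu x)}-\sqrt{m(z,\omega x)}\big)^{2}\Big\rangle .
\]
By (\ref{E:AMGM}),
\[
\E_{\QQ_{\omega}}\Big[\sqrt{L(\nu,g)/L(\omega,m)}\,\Big|\,\tX\Big]\leq\big(1-\tfrac12\mathcal{D}(\nu,g)\big)^{n}\leq e^{-n\mathcal{D}(\nu,g)/2}.
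\]
So $n^{-1}\log(L(\nu,g)/L(\omega,m))\leq-\mathcal{D}(\nu,g)+\tau/4$, except with probability at most $e^{-n\tau/8}$. Take $\kappa=\tau/4$. The net has at most $n^{3}\exp(C\tau^{-2d})$ points, so whp this inequality holds at all of them. If $c_{0}$ is small, passing to a neighbor in the net changes $\mathcal{D}$ by at most $\kappa$. With (\ref{E:Net}), we obtain whp
\[
Z(\nu,g)\leq Z(\omega,m)-\mathcal{D}(\nu,g)+\tau\qquad\text{for all }(\nu,g)\in\mathcal{S}\times\G .
\]
Together with Step 2, this has two consequences whp. First, $Z^{*}\leq Z(\omega,m)+\tau$, so that $\hat\omega\geq\omega$. Second, $\mathcal{D}\leq2\tau$ on $\mathcal{N}$.

\emph{Step 4: exclusion of harmonics.} Let $\mathcal{N}'$ be the part of $\mathcal{N}$ where $\nu\geq2\omega/3$. The following holds whp, simultaneously for all $(\nu,g)\in\mathcal{N}'$. Write $m^{(l)}(x)$ and $\bar m^{(l)}(x)$ for the Fourier coefficients in $y$. Fix $l\neq0$ such that $t\mapsto\bar m^{(l)}(\bX_{t})$ is not identically zero. Then
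\[
\Big\langle m(z,\omega x)\,\overline{m^{(l)}(z)}\,\ee(-\omega l\cdot x)\Big\rangle=\frac1T\int_{0}^{T}|m^{(l)}(\tX_{t})|^{2}dt
\]
is bounded away from zero. Since $\mathcal{D}(\nu,g)\leq2\tau$, the left side remains nonzero when $m(z,\omega x)$ is replaced by $g(z,\nu x)$. Expand $g$ in a Fourier series and use the support of $\hat\varphi$. We find that $|\nu j-\omega l|<1/w$ for some $j\in\Z^{d}$.

By Condition \ref{C:Period}, there are finitely many such vectors $l$ whose coordinates have greatest common divisor one. A fixed integer combination of the corresponding coordinates gives $|q\nu-\omega|\leq C/w$ for some $q\in\Z$. As $\nu\geq2\omega/3$ and $1/w=o(\omega)$, we must have $q=1$.

By Step 2, $|q'\nu-p'\omega|\leq K$ for some $1\leq p',q'\leq K\leq n$. Then $|q'-p'|\omega\leq n+Cn/w<\omega$. Hence $p'=q'$ and $|\nu-\omega|\leq K$. Since $K$ may tend to infinity arbitrarily slowly,
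\begin{equation}\label{E:Tight}
\sup_{(\nu,g)\in\mathcal{N}'}|\nu-\omega|=O_{p}(1).
\end{equation}

\emph{Step 5: the profile.} With $h=\nu-\omega$ we have $g(z,\nu x)=g(z,\omega x+hz)+O(|h||x-z|)$. Under $\varphi_{w}(x-z)dx$, the point $\omega x$ is uniform on $\Y$. Using also $\tX\to\bX$ and $m\to\bar m$, we get, uniformly on $\mathcal{N}'$,
\[
\frac1T\int_{0}^{T}\int_{\Y}\Big(\sqrt{g(\bX_{t},y+h\bX_{t})}-\sqrt{\bar m(\bX_{t},y)}\Big)^{2}dy\,dt=\mathcal{D}(\nu,g)+o_{p}(1)=o_{p}(1).
\]
For bounded $h$ the integrands are uniformly Lipschitz in $(t,y)$. Therefore
\begin{equation}\label{E:Prof}
\sup_{(\nu,g)\in\mathcal{N}'}\ \sup_{t,y}\big|g\big(\bX_{t},y+(\nu-\omega)\bX_{t}\big)-\bar m(\bX_{t},y)\big|=o_{p}(1).
\end{equation}
Since $(\hat\omega,\hat g)\in\mathcal{N}'$ whp, (\ref{E:Tight}) and (\ref{E:Prof}) give (\ref{E:All}). The last claim of the theorem follows by taking $y=X_{t}/\delta$ and using $X\to\bX$.
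\end{proof}

\section{Central Limit Theorem}\label{S:CLT}

Suppose now that the invariant density belongs to a known family $\{g_{\vartheta}:\vartheta\in\Theta\}\subset\G$, with $\Theta\subset\R^{p}$ compact. The vector $\vartheta$ may contain parameters of the coefficients as well as the ratio $\rho$. We allow $p=0$, which means that $m$ is known. Define
\[
S(\vartheta,x,y)=\begin{pmatrix}x\cdot\nabla_{y}\log g_{\vartheta}(x,y)\\ \nabla_{\vartheta}\log g_{\vartheta}(x,y)\end{pmatrix},\qquad
\mathcal{I}(\vartheta)=\frac1T\int_{0}^{T}\int_{\Y}SS^{T}(\vartheta,\bX_{t},y)\,g_{\vartheta}(\bX_{t},y)\,dy\,dt .
\]

\begin{condition}\label{C:CLT}
\begin{enumerate}
\item The function $g_{\vartheta}(x,y)$ is smooth in all variables, with bounded derivatives. We have $m=g_{\vartheta_{\epsilon}}$, where $\vartheta_{\epsilon}$ tends to an interior point $\vartheta_{0}$ of $\Theta$.
\item If $g_{\vartheta}(\bX_{t},y+h\bX_{t})=g_{\vartheta_{0}}(\bX_{t},y)$ for all $t$ and $y$, then $h=0$ and $\vartheta=\vartheta_{0}$.
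\item The matrix $\mathcal{I}=\mathcal{I}(\vartheta_{0})$ is invertible.
\end{enumerate}
\end{condition}

Let $(\check\omega,\check\vartheta)$ maximize $\sum_{k}\log g_{\vartheta}(x_{k},\nu x_{k})$ over $|\nu-\hat\omega|\leq n$ and $\vartheta\in\Theta$, and put $\check\delta=1/\check\omega$.

\begin{theorem}\label{T:CLT}
Under the assumptions of Theorem \ref{T:Main}(2) and Condition \ref{C:CLT},
\[
\sqrt n\,\Big(\frac{\delta-\check\delta}{\delta^{2}},\ \check\vartheta-\vartheta_{\epsilon}\Big)\Rightarrow N(0,\mathcal{I}^{-1})\qquad\text{under }\PP_{\epsilon,\delta}.
\]
If $p=0$, this rate and this variance give the local asymptotic minimax bound, for bounded subconvex losses, in the family $s\mapsto\PP_{\epsilon/s,\delta/s}$.
\end{theorem}

\begin{proof}
We work under $\QQ_{\omega}$. Whp $\omega$ lies in the search interval, on which the penalty $n^{-1}\log\nu$ varies by $O(\delta)$. Hence $(\check\omega,g_{\check\vartheta})\in\mathcal{N}'$ whp. By (\ref{E:Tight}), (\ref{E:Prof}), compactness and Condition \ref{C:CLT}(2), both $\check\omega-\omega$ and $\check\vartheta-\vartheta_{\epsilon}$ tend to zero in probability.

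The gradient of the criterion at $(\omega,\vartheta_{\epsilon})$ is
\[
\sum_{k}S(\vartheta_{\epsilon},x_{k},\omega x_{k})=\sum_{k}S(\vartheta_{\epsilon},z_{k},\omega x_{k})+O_{p}(nw).
\]
Given $\tX$ and the times, the terms of the last sum are independent and bounded. They are centered, because $y\mapsto g_{\vartheta}(z,y+hz)$ is a probability density for all $(h,\vartheta)$. Their average covariance tends to $\mathcal{I}$ in probability. By Lindeberg's theorem, the gradient divided by $\sqrt n$ converges to $N(0,\mathcal{I})$. By the information identity for the same densities, the Hessian divided by $n$ tends to $-\mathcal{I}$. The third derivatives are $O_{p}(n)$ uniformly. A Taylor expansion of the likelihood equation now gives $\sqrt n(\check\omega-\omega,\check\vartheta-\vartheta_{\epsilon})\Rightarrow N(0,\mathcal{I}^{-1})$. The first claim follows, since $\delta-\check\delta=\delta\check\delta(\check\omega-\omega)$.

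For $p=0$, the same expansion applied to $\log L(\omega+u/\sqrt n,m)$ shows that the family $\QQ_{\omega+u/\sqrt n}$ is locally asymptotically normal with information $\mathcal{I}$. The H\'ajek--Le Cam bound \cite[Chapter II]{IH} applies to this family. Lemma \ref{L:Tilt}, with $s=1+u\delta/\sqrt n$, transfers it to the data.
\end{proof}

Thus, when the coefficients and $\rho$ are known, the relative error in $\delta$ is at least of order $n^{-1/2}$ below the threshold, and of order $\delta n^{-1/2}$ above it.

\section{Equally Spaced Observations}\label{S:Equi}

If $t_{k}=kT/n$, different frequencies can produce almost the same phases at all observation times. This aliasing can lower the threshold. Since $\sqrt{\epsilon}/\delta\geq c_{0}\delta^{-1/2}$, the next theorem shows that it does so by a factor of at most two. It also shows that there is no effect when $\log\epsilon=o(\log\delta)$. Condition \ref{C:Move} is not needed here.

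\begin{theorem}\label{T:Equi}
Assume Condition \ref{C:Coeff} and $\HH>0$. Let $t_{k}=kT/n$, with $n\to\infty$ and $\log n=o(\log(1/\delta))$.
\begin{enumerate}
\item If $\limsup n\HH/\log(\sqrt{\epsilon}/\delta)<1$, then (\ref{E:Nothing}) and (\ref{E:NoEst}) hold.
\item If $\liminf n\HH/\log(1/\delta)>1$, then $\PP_{\epsilon,\delta}[Z^{*}>\tau]\to1$ and $\tilde\PP_{\epsilon,\rho}[Z^{*}>\tau]\to0$. If the search is restricted to an interval of length $o(\omega)$ containing $\omega$, then $|\delta/\hat\delta-1|\leq n^{4}\delta/\sqrt{\epsilon}$ whp.
\item If $b,c,\sigma$ do not depend on $x$, then (1) is sharp: $\liminf n\HH/\log(\sqrt{\epsilon}/\delta)>1$ implies that $\MM_{\eta}$ and $\tilde\PP_{\epsilon,\rho}$ are asymptotically singular for every $\eta\leq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{L:Tilt} and (\ref{E:LLN})--(\ref{E:Sep}) remain valid, with the time integral in $\langle\cdot\rangle$ replaced by the average over the $t_{k}$.

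(1) In Subsection \ref{SS:Below}, use the truncation for all pairs that are not separated. By (\ref{E:Frac}), they contribute at most $Cn^{2d+6}e^{n(\HH+\kappa)}\delta/\sqrt{\epsilon}$. This tends to zero for small $\kappa$.

(2) Step 1 of Subsection \ref{SS:Above} is unchanged. Suppose that $1/w\leq|\nu-\omega|=o(\omega)$. For each fixed $(j,l)\neq(0,0)$ we have $|\nu j+\omega l|\geq1/w$ when $\epsilon$ is small, as one sees by treating $j+l=0$ and $j+l\neq0$ separately. Approximating $g$ and $m$ by their Fej\'er sums, we get $\langle g(z,\nu x)m(z,\omega x)\rangle\to1$ uniformly in such $\nu$ and in $g\in\G$. The argument of Step 2 then excludes these frequencies.

(3) Here $v_{\rho}$ is constant, $r_{\rho}=0$ and $m=m(y)$. Write $x_{k}=x_{0}+kv_{\rho}T/n+\sqrt{\epsilon}\,\zeta_{k}$. Under $\PP_{\epsilon/s,\delta/s}$ we have $\max_{k}|\zeta_{k}|\leq n$ whp, uniformly in $1\leq s\leq2$, by Lemma \ref{L:Tilt} applied to these scales. The phases $\nu x_{k}$ depend on $\nu\in[\omega,2\omega]$ only through
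\[
(\nu x_{0},\ \nu v_{\rho}T/n,\ \nu\sqrt{\epsilon})\in\Y\times\Y\times[0,2\sqrt{\epsilon}/\delta].
\]
Choose at most $n^{C}\sqrt{\epsilon}/\delta$ frequencies whose triples form an $n^{-2}$-net of all these triples. Consider the event that $\prod_{k}m(\nu x_{k})\geq e^{n(\HH-\kappa)}$ for one of the chosen frequencies. By (\ref{E:LLN}) and Lemma \ref{L:Tilt}, it occurs whp under $\MM_{\eta}$. Its $\QQ$ probability is at most $n^{C}e^{-n(\HH-\kappa)}\sqrt{\epsilon}/\delta$, which tends to zero for small $\kappa$.
\end{proof}

\section{A Computational Lower Bound}\label{S:LWE}

Near the threshold, the data can be stored to the relevant precision in $O(\log^{2}(1/\delta))$ bits. Our estimator, however, scans a number of frequencies that is polynomial in $1/\delta$. We now show that, under a standard cryptographic assumption, no method of size polynomial in $\log(1/\delta)$ can succeed.

A learning with errors (LWE) sample with secret $u\in\Z^{N}$ and modulus $q$ is a pair $(a,\beta)$. Here $a$ is uniform on $\{0,\dots,q-1\}^{N}$ and $\beta=a\cdot u+e \bmod q$, with an independent integer error $e$. Different samples share the secret and are otherwise independent.

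\begin{condition}\label{C:LWE}
For every $p$ there are a polynomially bounded modulus $q=q(N)$, equal to a power of two, and laws of $u$ and $e$ satisfying $\E(1+\|u\|_{1}+|e|)\leq qN^{-p}$, with the following property. Circuits of size polynomial in $N$ distinguish polynomially many LWE samples from uniformly random pairs only with an advantage that tends to zero.
\end{condition}

This is the LWE assumption against circuits, with polynomial modulus and short secrets. See \cite{Regev09,ACPS,BLPRS} for its relation to worst-case lattice problems. It is unproved, and we use it only in this section. Below, a circuit reads finitely many binary digits of the data.

\begin{theorem}\label{T:LWE}
Assume Conditions \ref{C:Coeff}, \ref{C:Design} and \ref{C:LWE}, and let $n\leq(\log(1/\delta))^{k_{0}}$ for a fixed $k_{0}$. Let $s$ be uniform on $[1,1+n^{-2}]$, and draw the data from $\PP_{\epsilon/s,\delta/s}$.
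\begin{enumerate}
\item If a test $\psi$ is computed by circuits of size polynomial in $\log(1/\delta)$, then
\[
\MM_{n^{-2}}[\psi=1]-\tilde\PP_{\epsilon,\rho}[\psi=1]\to0 .
\]
\item If an estimator $\delta^{\sharp}$ is computed by such circuits, then for every $\gamma>0$ the probability that $|\delta^{\sharp}-\delta/s|\leq\delta^{1+\gamma}$ tends to zero.
\end{enumerate}
\end{theorem}

The proof combines Lemma \ref{L:Tilt} with two known devices. One is to pack an LWE vector into the digits of a single number \cite{Regev04,BLPRS}. The other is rejection sampling on the label $\beta$ \cite{BRST}.

\begin{proof}
We may assume $\gamma<1/2$. Take $p>4k_{0}$ and $N=\lfloor\sqrt{\log(1/\delta)}\rfloor$. Then $n^{2}N^{-p}\to0$ and $q^{N}=\delta^{-o(1)}$. Let $M$ be a power of two of order $\delta^{-1+\gamma/2}$. Draw $\nu_{1}$ uniformly from $\mathcal{J}=[\omega,(1+n^{-2})\omega]$, and put
\[
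\nu=\nu_{1}+M\sum_{i=1}^{N}u_{i}q^{i-1}.
\]
Since $\E|\nu-\nu_{1}|\leq Mq^{N}=o(|\mathcal{J}|)$, the law of $\nu$ is within $o(1)$ of the uniform law on $\mathcal{J}$. We shall simulate $\QQ_{\nu}$ from LWE samples without knowing $u$.

Draw $\tX$ and the times. For each $k$, make $n$ independent trials of the following kind. Draw $x'$ with density $\varphi_{w}(\cdot-z_{k})$. For each of the $d$ coordinates, take a new input pair $(a,\beta)$ and a uniform $U'\in[0,1)$. In that coordinate, set
\[
U=\sum_{i=1}^{N}a_{i}q^{-i}+q^{-N}U',\qquad x=\frac{\lfloor Mx'\rfloor+U}{M},\qquad y=\frac{\beta+\beta'}{q}\bmod1 ,
\]
where $\beta'$ is an integer within $2$ of $q\nu_{1}x$, computed from the leading digits of $\nu_{1}$ and $x$. Accept the vector $x$ with probability $m(z_{k},y)/B$. Let $x_{k}$ be the first accepted vector, or $z_{k}$ if there is none. Each trial succeeds with probability at least $B^{-2}$, so whp the second case never occurs. Since $U$ is uniform on $[0,1)$, the law of each proposal $x$ is within $C/(Mw)\leq\delta^{1/4-o(1)}$ of $\varphi_{w}(\cdot-z_{k})$.

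Suppose that the inputs are uniform. Then $y$ is uniform on a grid, and is independent of $x$ and $\nu_{1}$. So the simulated data are independent of $\nu_{1}$, and their law is within $o(1)$ of their law under $\QQ$.

Suppose that the inputs are LWE samples. In each coordinate, $\nu x=\nu_{1}x+\sum_{i}u_{i}q^{i-1}U$ modulo one. The fractional part of $q^{i-1}U$ is within $1/q$ of $a_{i}/q$. Therefore $y$ is within $(2+\|u\|_{1}+|e|)/q$ of $\nu x$ modulo one. With the exact proposal density and with $y=\nu x$, an accepted point would have density $\varphi_{w}(x-z_{k})m(z_{k},\nu x)$, as it does under $\QQ_{\nu}$. The expected error over all trials is at most $Cn^{2}(N^{-p}+\delta^{1/4-o(1)})\to0$.

By Lemma \ref{L:Tilt}, uniform inputs thus produce $\tilde\PP_{\epsilon,\rho}$, up to $o(1)$. LWE inputs produce, up to $o(1)$, the joint law of $s=\delta\nu$ and the data described in the theorem. So a test that violates (1) along a subsequence distinguishes the two kinds of input.

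Given an estimator that violates (2), check whether $1/\delta^{\sharp}-\nu_{1}$ is within $M\delta^{\gamma/4}$ of $M\Z$. For uniform inputs, this has probability $o(1)$, since the data are independent of $\nu_{1}$. For LWE inputs, it holds whenever the estimator succeeds, since then $|1/\delta^{\sharp}-\nu|\leq C\delta^{\gamma-1}$ and $\nu-\nu_{1}\in M\Z$. This again distinguishes the inputs.

It remains to turn these procedures into circuits. All the auxiliary variables are independent of the input. By averaging, we can fix their values, with all $|x'|\leq1/\delta$, so that the advantage stays bounded away from zero. Each binary digit of a proposal is then either a constant or an input digit. Computing $y$, and making the final comparison, takes arithmetic on $O(\log(1/\delta))$ digits. Each acceptance rule is a fixed table with $q^{d}$ entries. We obtain circuits of size polynomial in $N$, contradicting Condition \ref{C:LWE}.
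\end{proof}

\section{First Order Langevin Equation}\label{S:Langevin}

Consider, in dimension one and in Regime 1, the equation
\begin{equation}\label{E:Langevin}
dX_{t}=-\Big[\frac{\epsilon}{\delta}Q'\Big(\frac{X_{t}}{\delta}\Big)+\theta V'(X_{t})\Big]dt+\sqrt{2D\epsilon}\,dW_{t}.
\end{equation}
We assume that $Q$ is smooth with least period one, that $V'$ is smooth and bounded with all its derivatives, and that $\theta V'(x_{0})\neq0$. A quadratic $V$ is covered after a modification outside a large interval, which the path leaves with vanishing probability. Conditions \ref{C:Coeff}, \ref{C:Move} and \ref{C:Period} hold, and solving the cell problem at $\rho=0$ gives
\[
\bar m(y)=\frac{e^{-Q(y)/D}}{\int_{\Y}e^{-Q/D}},\qquad\Gamma\doteq\Big(\int_{\Y}\frac{dy}{\bar m(y)}\Big)^{-1}<1,\qquad v_{0}=-\Gamma\theta V',\qquad r_{0}=0,\qquad A_{0}=2D\Gamma .
\]
The constant $\Gamma$ is the factor by which the pseudo maximum likelihood estimator of \cite[Section 6]{SC} must be corrected. That correction requires knowledge of $Q$. Here we take $V$ and $D$ as known, and $Q,\theta,\epsilon,\delta$ as unknown.

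Put the times in increasing order and set $t_{0}=0$. Let $F(x)=\int_{x_{0}}^{x}du/V'(u)$, which is well defined near the path $\bX$, and let $\hat a=-F(x_{n})/t_{n}$. Define
\begin{gather*}
\hat\Gamma=\Big(\int_{\Y}\frac{dy}{\hat g(x_{0},y)}\Big)^{-1},\qquad\hat\theta=\frac{\hat a}{\hat\Gamma},\\
\hat\epsilon=\frac{1}{2D\hat\Gamma T}\sum_{k=1}^{n}V'(x_{k-1})^{2}\big(F(x_{k})-F(x_{k-1})+\hat a\,(t_{k}-t_{k-1})\big)^{2}.
\end{gather*}

\begin{corollary}
Assume Condition \ref{C:Design} and $\sqrt n\,\delta=o(\epsilon^{3/2})$.
\begin{enumerate}
\item If $\limsup n\HH/\log(1/\delta)<1$, then $\MM_{n^{-2}}$ is within $o(1)$ of the law of the data from (\ref{E:Langevin}) with $(Q,\theta,\epsilon)$ replaced by $(0,\Gamma\theta,\Gamma\epsilon)$. Hence neither $\theta$ nor $\log\epsilon$ can be estimated consistently, uniformly over these models.
\item If $\liminf n\HH/\log(1/\delta)>1$, then $\hat\delta-\delta=O_{p}(\delta^{2})$, and $\hat\theta\to\theta$ and $\hat\epsilon/\epsilon\to1$ in probability. Moreover, $-D\log\hat g(x_{0},\cdot)$ converges to $Q$ uniformly in probability, up to a translation and an additive constant.
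\end{enumerate}
\end{corollary}

\begin{proof}
The law with parameters $(0,\Gamma\theta,\Gamma\epsilon)$ is $\tilde\PP_{\epsilon,0}$. By Lemma \ref{L:Hom}(3), $\|\tilde\PP_{\epsilon,\rho}-\tilde\PP_{\epsilon,0}\|\leq C\sqrt n\,\rho/\sqrt{\epsilon}\to0$. So (1) follows from (\ref{E:Nothing}).

For (2), the statements on $\delta$ and $Q$, and the convergence $\hat\Gamma\to\Gamma$, follow from (\ref{E:All}) with $t=0$. Next we work under $\QQ_{\omega}$, where $\max_{k}|x_{k}-\tX_{t_{k}}|=O_{p}(\sqrt{\epsilon}\,n^{-3})$. While $\tX$ stays near $\bX$, It\^o's formula gives
\[
dF(\tX_{t})=\big(-\Gamma\theta+O(\rho+\epsilon)\big)dt+\sqrt{\epsilon}\,\frac{\sqrt{2D\Gamma}+O(\rho)}{V'(\tX_{t})}\,dW_{t}.
\]
As $\rho=o(\sqrt{\epsilon})$, we get $\hat a=\Gamma\theta+O_{p}(\sqrt{\epsilon})$. The largest gap between observation times tends to zero in probability. So the remaining drift contributes $o_{p}(\epsilon)$ to the sum defining $\hat\epsilon$, and by convergence of quadratic variation this sum equals $2D\Gamma T\epsilon(1+o_{p}(1))$.
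\end{proof}

For example, let $Q(y)=\cos2\pi y+\sin2\pi y$, which is the potential simulated in \cite{SC} with its period normalized. With $\lambda=\sqrt2/D$ and the modified Bessel functions $I_{0},I_{1}$, we have
\[
\Gamma=I_{0}(\lambda)^{-2},\qquad\HH=\lambda\,\frac{I_{1}(\lambda)}{I_{0}(\lambda)}-\log I_{0}(\lambda).
\]
For $D=1$ this gives $\HH\approx0.363$, so the asymptotic threshold is $n\approx2.75\log(1/\delta)$.

\section{Conclusions}

We have determined how many sparse observations of a small noise multiscale diffusion are needed to see its fast scale. Up to $\log(1/\delta)/\HH$ observations, the homogenized diffusion is an asymptotically exact model for data whose scale is not known precisely. Beyond that number, the period and the microscopic invariant density can be recovered, although under the LWE assumption this cannot be done in time polynomial in $\log(1/\delta)$. Regime 3 remains open. So does the exact constant for equally spaced observations with general coefficients, which Theorem \ref{T:Equi} determines only within a factor of two.

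\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{L:Hom}]
Let $J_{t}$ be the Jacobian of the flow of (\ref{E:Hom}). The derivatives of the flow, the inverse $J_{t}^{-1}$, and their Malliavin derivatives have moments bounded uniformly in $\epsilon\leq1$. Put $U_{s}=(t\sqrt{\epsilon})^{-1}A_{\rho}^{-1/2}(\tX_{s})J_{s}$. The Bismut--Elworthy--Li formula \cite{EL} reads
\[
\nabla\tilde P_{t}f(x)=\E\Big[f(\tX_{t})\int_{0}^{t}U_{s}^{T}dW_{s}\Big].
\]
Differentiating it in $x$ gives $\|\tilde P_{t}f\|_{C^{k+1}}\leq C(\epsilon t)^{-1/2}\|f\|_{C^{k}}$. Differentiating $\E f(\tX_{t})$ gives $\|\tilde P_{t}f\|_{C^{k}}\leq C\|f\|_{C^{k}}$. With the semigroup property, these prove (1), and also (2) for $h'=0$.

Next, the Malliavin derivative satisfies $\int_{0}^{t}(D_{s}\tX_{t})U_{s}\,ds=J_{t}$. For a random vector $G$, let $\Pi(G)$ be the Skorokhod integral of $U_{s}J_{t}^{-1}G$ over $[0,t]$. Duality and the product rule \cite[Section 1.3]{Nualart} give
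\[
\E[\nabla f(\tX_{t})\cdot G]=\E[f(\tX_{t})\Pi(G)],\qquad\|\Pi(G)\|_{L^{2}}\leq C(\epsilon t)^{-1/2}\|G\|_{\mathbb{D}^{1,8}}.
\]
Taking $G$ constant bounds the $L^{1}$ norm of the gradient of $\tilde p_{t}(x,\cdot)$, which completes (2).

For (3) we argue as in \cite{Gobet}. If $G$ is the derivative of $\tX_{t}$ with respect to a parameter, then the score for that parameter is $\E[\Pi(G)\mid\tX_{t}]$. The derivatives $\epsilon\partial_{\epsilon}\tX_{t}$ and $\partial_{\rho}\tX_{t}$ solve linear equations started at zero. Their source terms are $O(\epsilon)dt+O(\sqrt{\epsilon})dW$ and $O(1)dt+O(\sqrt{\epsilon})dW$, so their $\mathbb{D}^{1,8}$ norms are at most $C\sqrt{\epsilon t}$ and $C\sqrt t$. Thus the Fisher information is at most $C$ for $\log\epsilon$, and at most $C/\epsilon$ for $\rho$. Integrating its square root, first in $\rho$ and then in $\log\epsilon$, proves (3).
\end{proof}

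\begin{proof}[Proof of Theorem \ref{T:LLT}]
Write $F^{\delta}(x)=F(x,x/\delta)$ and set
\[
N_{1}=\lceil\delta^{-2/5}\rceil,\qquad N_{2}=\lceil C_{0}\log(1/\delta)\rceil,\qquad\Lambda=\delta^{-1/10},\qquad\ell=\delta\Lambda,\qquad t'=t-N_{2}\delta^{2}/\epsilon .
\]
The constant $C_{0}$ is chosen so that, after time $N_{2}$, the fast motion on $\Y$ is within $\delta$ of equilibrium. Since $\epsilon\geq c_{0}\delta$ and $t\geq\delta^{1/2}$, we have $\epsilon t'/\delta^{2}\geq N_{1}$ for small $\delta$. Steps 1--3 identify the law of $X_{t}$ below the length scale $\ell$, and Steps 4--5 identify it above that scale.

\emph{Step 1: freezing the slow variable.} Let $R_{s}$ be the transition kernel of $Y_{s}=X_{s\delta^{2}/\epsilon}/\delta$. Its generator has coefficients $(b+\rho c)(\delta y,y)$ and $\alpha(\delta y,y)$. Let $R_{s}^{z}$ be the kernel on $\R^{d}$ generated by $\LL_{z,\rho}$. These generators are uniformly elliptic, and their coefficients have uniformly bounded derivatives. So for $s\leq1$ the densities satisfy two-sided Gaussian bounds. Their gradients in either variable satisfy the upper bound with an extra factor $s^{-1/2}$; see \cite{Aronson} and \cite[Chapters 1 and 9]{Friedman}.

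Let $\mathcal{E}$ be the difference of the two generators. At the point $y'$, its coefficients and their first derivatives are $O(|\delta y'-z|+\delta)$. In Duhamel's formula $R_{1}f-R_{1}^{z}f=\int_{0}^{1}R_{s}\mathcal{E}R_{1-s}^{z}f\,ds$, integrate the second order term by parts once. This gives
\[
\|R_{1}(y,\cdot)-R_{1}^{z}(y,\cdot)\|\leq C(|\delta y-z|+\delta)\int_{0}^{1}s^{-1/2}(1-s)^{-1/2}ds .
\]
Since $\E|Y_{i}-Y_{0}|\leq Ci$ for integers $i$, a telescoping sum yields
\begin{equation}\label{E:Freeze}
\|R_{k}(y,\cdot)-R_{k}^{z}(y,\cdot)\|\leq Ck\,(|\delta y-z|+\delta k),\qquad k=1,2,\dots
\end{equation}

\emph{Step 2: approximate invariance under lattice shifts.} We extract a Bernoulli part, as in \cite{McDonald}. By the Gaussian lower bound, $R_{1}^{z}(y,\cdot)$ dominates $p_{0}$ times the uniform law on $\lfloor y\rfloor+[0,2)^{d}$, for a constant $p_{0}\in(0,1)$. Hence
\[
R_{1}^{z}=p_{0}K_{0}\mathcal{B}+(1-p_{0})K_{1}.
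\]
Here $K_{0}(y,\cdot)$ is the uniform law on $\lfloor y\rfloor+[0,1)^{d}$, the kernel $\mathcal{B}$ adds a uniform element of $\{0,1\}^{d}$, and $K_{1}$ is a Markov kernel. Both $K_{0}$ and $K_{1}$ commute with integer translations, and so with $\mathcal{B}$. Therefore $R_{N_{1}}^{z}$ is a mixture of kernels of the form $K\mathcal{B}^{i}$, where $i$ is binomial with parameters $N_{1},p_{0}$.

A unit shift changes the symmetric binomial law with $i$ trials by at most $C(1+i)^{-1/2}$. So a shift by $j\in\Z^{d}$ changes $R^{z}_{N_{1}}(y,\cdot)$ by at most $C|j|N_{1}^{-1/2}$. Let $\pi$ be the law of $X_{t'}/\delta$. Apply the Markov property $N_{1}$ fast time units before $t'$, and use (\ref{E:Freeze}) with $z=\delta y$. We obtain
\begin{equation}\label{E:Shift}
\|\pi(\cdot+j)-\pi\|\leq C|j|\,(N_{1}^{-1/2}+\delta N_{1}^{2})\leq C|j|\,\delta^{1/5},\qquad j\in\Z^{d}.
\end{equation}

\emph{Step 3: local equilibrium.} Let $\xi$ have density $\varphi$, and let $\mu$ be the law of $\Upsilon=\lfloor\Lambda\xi\rfloor\in\Z^{d}$. Then $\E|\Upsilon|\leq C\Lambda$ and $\|\mu(\cdot+j)-\mu\|\leq C|j|/\Lambda$. By (\ref{E:Shift}), the law $\pi R_{N_{2}}$ of $X_{t}/\delta$ is within $C\Lambda\delta^{1/5}=C/\Lambda$ of $(\pi*\mu)R_{N_{2}}$.

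Fix $y$ and start the process at $y+\Upsilon$. By (\ref{E:Freeze}), we may replace $R_{N_{2}}$ by $R_{N_{2}}^{\delta y}$ at cost $C\delta N_{2}(\Lambda+N_{2})$. By periodicity, the result is the law of $Y'+\Upsilon$, where $Y'$ has law $R_{N_{2}}^{\delta y}(y,\cdot)$ and is independent of $\Upsilon$. Replacing the integer part of $Y'$ by $\lfloor y\rfloor$ costs $CN_{2}/\Lambda$. Replacing the law of its fractional part by $m(\delta y,\cdot)$ costs $\delta$. We arrive at the density
\[
y'\mapsto m(\delta y,y')\,\mu(\lfloor y'\rfloor-\lfloor y\rfloor),
\]
which is within $C(1/\Lambda+\delta\Lambda)$ of $m(\delta y',y')\varphi_{\Lambda}(y'-y)$ in $L^{1}$. Integrating over $\pi(dy)$ and returning to the original variables, we get
\begin{equation}\label{E:Fine}
\big\|p_{t}(x,\cdot)-m^{\delta}\,\big(p_{t'}(x,\cdot)*\varphi_{\ell}\big)\big\|\leq CN_{2}/\Lambda .
\end{equation}

\emph{Step 4: homogenization at scale $\ell$.} The generator of $X$ maps $F^{\delta}$ to
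\begin{equation}\label{E:Gen}
\epsilon\,\big[\delta^{-2}\LL_{x,\rho}F+\delta^{-1}\LL'F+\tfrac12\alpha:\nabla_{x}\nabla_{x}F\big]^{\delta}.
\end{equation}
Hence $\Xi_{s}=X_{s}+\delta\chi^{\delta}(X_{s})$ is an It\^o process with drift $v_{\rho}(X_{s})+\epsilon(\LL'\chi)^{\delta}(X_{s})+O(\epsilon\delta)$ and diffusion matrix $\epsilon\Sigma^{\delta}(X_{s})+O(\epsilon\delta)$.

Let $|f|\leq1$, $f_{\ell}(z)=\E f(z+\ell\xi)$ and $u(s,\cdot)=\tilde P_{t'-s}f_{\ell}$. Put $\lambda_{s}=(\ell^{2}+\epsilon(t'-s))^{1/2}$. By Lemma \ref{L:Hom}(1), $\|u(s,\cdot)\|_{C^{k}}\leq C\lambda_{s}^{-k}$ for $k\leq4$. Direct integration gives
\begin{equation}\label{E:Int}
\int_{0}^{t'}\big(\delta\lambda_{s}^{-1}+\epsilon\delta\lambda_{s}^{-3}+\epsilon\delta^{2}\lambda_{s}^{-4}\big)ds\leq C/\Lambda .
\end{equation}
Apply It\^o's formula to $u(s,\Xi_{s})$. Using the backward equation for $u$, the bound $|\Xi-X|\leq C\delta$ and (\ref{E:Int}), we find
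\[
\E f_{\ell}(X_{t'})-\tilde P_{t'}f_{\ell}(x)=\epsilon\,\E\int_{0}^{t'}\Big[(\LL'\chi-r_{\rho})^{\delta}(X_{s})\cdot\nabla u+\tfrac12(\Sigma-A_{\rho})^{\delta}(X_{s}):\nabla^{2}u\Big]ds+O(1/\Lambda),
\]
with the derivatives of $u$ evaluated at $(s,\Xi_{s})$.

The integrand is a finite sum of terms $F^{\delta}(X_{s})\Psi(s,\Xi_{s})$, where $\int_{\Y}Fm\,dy=0$ and $\Psi$ is a first or second derivative of $u$. Solve $\LL_{x,\rho}\Phi=F$ and apply It\^o's formula to $\delta^{2}\Phi^{\delta}(X_{s})\Psi(s,\Xi_{s})$. The boundary terms are $O(\delta^{2}/\ell^{2})$, and the drift has three parts.
\begin{itemize}
\item By (\ref{E:Gen}), the drift of $\Phi^{\delta}(X_{s})$ contributes $\epsilon F^{\delta}\Psi+O(\epsilon\delta\lambda_{s}^{-2})$.
\item By the backward equation, the drift of $\Psi(s,\Xi_{s})$ contributes $O(\delta^{2}\lambda_{s}^{-3}+\epsilon\delta^{2}\lambda_{s}^{-4})$.
\item The cross variation contributes $O(\epsilon\delta\lambda_{s}^{-3})$.
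\end{itemize}
Since $\delta\leq C\epsilon$ and $\lambda_{s}\leq C$, (\ref{E:Int}) shows that $\epsilon\,\E\int_{0}^{t'}F^{\delta}\Psi\,ds=O(1/\Lambda)$. Taking the supremum over $f$,
\begin{equation}\label{E:Coarse}
\big\|\big(p_{t'}(x,\cdot)-\tilde p_{t'}(x,\cdot)\big)*\varphi_{\ell}\big\|\leq C/\Lambda .
\end{equation}

\emph{Step 5: removing the smoothing.} We have $\E|\tX_{t}-\tX_{t'}|\leq CN_{2}\delta$. So replacing $t'$ by $t$ changes $\tilde p_{t'}(x,\cdot)*\varphi_{\ell}$ by at most $CN_{2}/\Lambda$. By Lemma \ref{L:Hom}(2),
\[
\|\tilde p_{t}(x,\cdot)*\varphi_{\ell}-\tilde p_{t}(x,\cdot)\|\leq C\ell/\sqrt{\epsilon t}\leq C\delta^{3/20}.
\]
Combine these bounds with (\ref{E:Fine}) and (\ref{E:Coarse}). As $m$ is bounded, the total error is at most $C\delta^{1/10}\log(1/\delta)\leq C\delta^{1/11}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Decor}]
Up to a uniform error $o_{p}(1)$, we may replace $m$ by $\bar m$, and $\tX_{t}$ by $\bX_{t}$ in the first arguments of $g$ and $\bar m$. The functions $(t,y)\mapsto g(\bX_{t},y)$, $g\in\G$, form a relatively compact subset of $C([0,T]\times\Y)$. We may therefore consider finitely many of them, and replace them and $\bar m$ by Fej\'er sums in $y$ of a fixed order. The product of the constant terms is one. It remains to show that, for a fixed continuous $f$ and fixed $(j,l)\neq(0,0)$, the quantity
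\[
\hat\varphi(w\zeta)\int_{0}^{T}f(t)\,\ee(\zeta\cdot\tX_{t})\,dt,\qquad\zeta=\nu j+\nu'l,
\]
tends to zero in probability, uniformly over the admissible $\nu,\nu'$.

Unless $j$ and $l$ are nonzero and point in opposite directions, we have $|\zeta|\geq c_{0}\delta^{-2/3}\geq1/w$, and the quantity vanishes. Otherwise $j=qj_{0}$ and $l=-pj_{0}$, with $j_{0}\in\Z^{d}\setminus\{0\}$ and integers $p,q\geq1$. Then $\zeta=hj_{0}$ with $h=q\nu-p\nu'$, and $|h|>K$ as soon as $K\geq\max(p,q)$. So it suffices to prove that
\begin{equation}\label{E:RL}
\sup_{|h|\geq K}\Big|\int_{0}^{T}f(t)\,E_{t}^{h}\,dt\Big|\to0\quad\text{in probability},\qquad E_{t}^{h}=\ee(h\,j_{0}\cdot\tX_{t}).
\end{equation}

By It\^o's formula, $dE_{t}^{h}=\lambda_{t}^{h}E_{t}^{h}\,dt+dM_{t}^{h}$, where
\[
\lambda_{t}^{h}=2\pi ih\,j_{0}\cdot(v_{\rho}+\epsilon r_{\rho})(\tX_{t})-2\pi^{2}\epsilon h^{2}\,j_{0}\cdot A_{\rho}(\tX_{t})j_{0}.
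\]
The real and imaginary parts of the martingale $M^{h}$ have quadratic variation at most $C\epsilon h^{2}$.

Fix $\kappa\in(0,1/2)$. By Condition \ref{C:Move}, we can cover $[0,T]$, up to a set of measure $\kappa$, by finitely many disjoint closed intervals $J$ with the following properties. On each $J$, the function $f$ oscillates by at most $\kappa$. The functions $j_{0}\cdot v_{\rho_{0}}(\bX_{t})$ and $j_{0}\cdot A_{\rho_{0}}(\bX_{t})j_{0}$ stay within relative error $\kappa$ of constants $v_{J}\neq0$ and $A_{J}>0$. Put $\lambda_{J}^{h}=2\pi ihv_{J}-2\pi^{2}\epsilon h^{2}A_{J}$. Then $|\lambda_{J}^{h}|\geq c_{0}(|h|+\epsilon h^{2})$, where $c_{0}$ may depend on $\kappa$. Whp, $|\lambda_{t}^{h}-\lambda_{J}^{h}|\leq2\kappa|\lambda_{J}^{h}|$ for all $J$, all $t\in J$ and all $h$. On this event,
\[
\Big|\int_{J}E_{t}^{h}\,dt\Big|\leq2\kappa|J|+\frac{2+|M_{J}^{h}|}{|\lambda_{J}^{h}|},
\]
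where $M_{J}^{h}$ is the increment of $M^{h}$ over $J$.

Since $\epsilon h^{2}/(|h|+\epsilon h^{2})^{2}\leq1/(4|h|)$, the exponential martingale inequality shows that $|M_{J}^{h}|>\kappa|J||\lambda_{J}^{h}|$ has probability at most $4e^{-c_{0}|h|}$. The sum of these bounds over $J$ and over $h\in\kappa\Z$ with $|h|\geq K-1$ tends to zero. So whp the integral in (\ref{E:RL}) is at most $C\kappa$ for all such $h$, with $C$ independent of $\kappa$. This integral is Lipschitz in $h$ with constant $C\sup_{t}|\tX_{t}|$, which is bounded whp. The bound therefore extends to all $|h|\geq K$. As $\kappa$ was arbitrary, (\ref{E:RL}) follows.
\end{proof}

\end{document}
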